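# Optimal Generalization Bounds for Stable Hypothesis Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learners that use one sample twice: first to construct a hypothesis set, and then to choose a hypothesis from it. We assume that replacing one example moves the set by at most $\beta$ in sup-norm Hausdorff distance. The choice within the set is unrestricted. We prove that, with probability $1-\delta$, the generalization gap is at most $2\mathfrak R_n+\mathcal O\big(\Psi+\beta\log(1/\delta)+\sqrt{\log(1/\delta)/n}\big)$. Here $n$ is the sample size, $\mathfrak R_n$ is the ordinary Rademacher complexity of a single set, $\Psi=\sum_{l\ge1}\min\{2^{-l},\beta H_l\}$, and $H_l$ is the metric entropy of a single set at scale $2^{-l}$. We also show that $\Psi$ is optimal within constants for every entropy profile that satisfies a mild growth condition. For sets of $N$ hypotheses, $\Psi$ is of order $\beta\log N\cdot\log\frac{e}{\beta\log N}$. This improves on the previous rate $(\beta\log N)^{1/3}$, and it shows that the rate $\beta\log N$ suggested by a union bound is false.

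## 1 Introduction

Uniform convergence and algorithmic stability are two standard explanations of generalization. The first allows any choice from a small hypothesis set, provided that the set is fixed before the data are seen. The second allows an arbitrarily rich set, provided that the output changes little when one example is replaced. Many procedures need both. For example, a learner may compute a stable representation and then fit a predictor on top of it, or it may produce a stable shortlist of models and then pick one by training error. The second stage need not be stable, and the set it searches is not fixed.

**Table 1.** Bounds on the generalization gap under $\beta$-stability, with $p=\log(2/\delta)$. (\*) The complexity $\mathfrak R^\diamond_n$ is evaluated on a set that depends on the Rademacher signs. (\*\*) The bound holds in expectation. The last block assumes $\beta\log N\le1$. The conditions for our lower bounds are given in Theorem 2.

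| Setting | Upper and lower bounds | Reference |
|---|---|---|
| One hypothesis | $\mathcal O(\beta\sqrt{np}+\sqrt{p/n})$ | Bousquet and Elisseeff (2002) |
| | $\mathcal O(\beta p\log n+\sqrt{p/n})$ | Bousquet et al. (2020) |
| | $\mathcal O(\beta p+\sqrt{p/n})$ | Nguyen-Cung and Nguyen (2026a) |
| General sets | $\mathcal O(\mathfrak R_n^\diamond+\beta\sqrt{np}+\sqrt{p/n})$ (\*) | Foster et al. (2019) |
| | $\mathcal O(\min_{m\le n}\{\beta m+\mathfrak R_m\})$ (\*\*) | Tuci et al. (2025) |
| | $2\mathfrak R_n+\mathcal O(\Psi+\beta p+\sqrt{p/n})$ and $\Omega(\Psi)$ | This paper |
| $N$ hypotheses | $\mathcal O((\beta\log N)^{1/3}+\sqrt{\log (N)/n})$ (\*\*) | Tuci et al. (2025) |
| | $\mathcal O\big(\beta\log N\log\frac e{\beta\log N}+\beta p+\sqrt{(\log N+p)/n}\big)$ | This paper |
| | $\Omega\big(\beta\log N\log\frac e{\beta\log N}\big)$ | This paper |

For a single hypothesis, the consequences of stability are now known up to constants. Feldman and Vondrák (2018, 2019) and Bousquet et al. (2020) improved the bound of Bousquet and Elisseeff (2002). Nguyen-Cung and Nguyen (2026a) removed the last factor of $\log n$, and Dewasurendra (2026) proved a matching tail lower bound.

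Foster et al. (2019) introduced *hypothesis set stability* to cover the two-stage procedures above. Their complexity-based bound contains the term $\beta\sqrt n$, so it is vacuous for $\beta\ge1/\sqrt n$. It also uses a modified Rademacher complexity, in which the signs determine the sample that builds the set. Controlling this quantity is itself a problem of data reuse. Their bounds with better dependence on $\beta$ require the sets to have small diameter or small cross-validation stability, which can fail even for a fixed set of two hypotheses.

A bound in terms of the ordinary Rademacher complexity can be obtained by resampling blocks of $m$ examples, as Tuci et al. (2025) do for random sets under an averaged notion of stability. The resulting rate is $\beta^{1/3}$, even for finite sets. To our knowledge, it has remained open whether a bound nearly linear in $\beta$ holds for sets of small complexity, and how stability and complexity interact in the optimal bound.

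We answer both questions. Our contributions are as follows.

1. We prove an upper bound in which data reuse costs an additive term $\Psi$ on top of the classical Rademacher bound and the optimal bound for one stable hypothesis. Both of these are recovered as special cases, with no extra logarithms.
2. We prove a lower bound of order $\Psi$ for every entropy profile satisfying a mild growth condition. In particular, a stable list of $N$ hypotheses can overfit more than any $N$ stable algorithms, by a logarithmic factor that we determine within constants.

Table 1 compares the bounds. Other approaches to data-dependent sets include the luckiness framework of Shawe-Taylor et al. (1998) and the fractal bounds of Dupuis et al. (2023), which involve a mutual information term. Nguyen-Cung and Nguyen (2026b) study stability and concentration in Hilbert space. The difficulty specific to our setting is that stability of a set gives no consistent correspondence between its elements on different samples.

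Section 2 defines the setting, and Section 3 introduces $\Psi$. Section 4 states the main theorems. Section 5 proves a general decoupling inequality and the lower bound, and Section 6 lists open questions. The supporting lemmas are proved in the supplementary material.

## 2 Problem setting

Let $S=(Z_1,\dots,Z_n)$ be drawn i.i.d. from a distribution $P$ on $\mathcal Z$. We identify a hypothesis with its loss function. Each sample $s\in\mathcal Z^n$ determines a nonempty set $\mathcal F_s$ of functions from $\mathcal Z$ to $[0,1]$. We write $Pf=\mathbb E f(Z_1)$ and $P_Sf=\frac1n\sum_if(Z_i)$. The quantity of interest is
$$
\operatorname{Gap}(S)=\sup_{f\in\mathcal F_S}\,(Pf-P_Sf).
$$
Deviations in the other direction are handled by replacing $f$ with $1-f$. As usual, we assume that the suprema we consider are measurable.

**Definition 1** (Foster et al., 2019). The family $(\mathcal F_s)$ is *$\beta$-stable* if, whenever $s$ and $s'$ differ in one coordinate, every $f\in\mathcal F_s$ has some $f'\in\mathcal F_{s'}$ with $\sup_z|f(z)-f'(z)|\le\beta$.

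We measure the complexity of one set at a time. Nothing is assumed about the union of the sets. With $\xi$ uniform on $\{\pm1\}^n$, let
$$
\mathfrak R_n=\sup_{s,z\in\mathcal Z^n}\ \mathbb E\sup_{f\in\mathcal F_s}\frac1n\sum_{i=1}^n\xi_if(z_i).
$$

**Definition 2.** A sequence $0\le H_1\le H_2\le\cdots$ is an *entropy profile* of the family if the following holds for every $s$, every $l$, and every $2n$ points of $\mathcal Z$. The restriction of $\mathcal F_s$ to these points is covered by at most $e^{H_l}$ closed sup-norm balls of radius $2^{-l}$.

**Notation.** We put $r_l=2^{-l}$ and $H_0=0$. The centers of a cover of radius $r_l$ form a *level-$l$ net*. On $\mathbb R^n$ we use the normalized inner product $\langle a,b\rangle=\frac1n\sum_ia_ib_i$, with norm $\|\cdot\|$ and distance $\operatorname{dist}$. Thus $\|a\|\le\|a\|_\infty$. The map $\operatorname{clip}_M$ projects each coordinate onto $[-M,M]$. Hamming distance is denoted by $d$, and $C$ denotes universal constants.

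## 3 The price of data reuse

Our bounds are expressed through
$$
\Psi=\sum_{l\ge1}\min\{r_l,\ \beta H_l\}.
$$
This quantity vanishes when the set is fixed ($\beta=0$) and when it is a singleton ($H_l=0$ for all $l$).

### 3.1 Intuition behind the formula

Hiding $r_l/\beta$ examples moves the hypothesis set by at most $r_l$. At resolution $r_l$, the set can therefore be treated as independent of that many examples. Naming the chosen hypothesis at this resolution takes $H_l$ nats, and our analysis charges order $\beta$ per nat.

For a fixed set, one description of the hypothesis would serve at all resolutions. Here the set changes slightly as hidden examples are revealed, so the description has to be renewed at each resolution. Alternatively, a resolution can be ignored at a cost of order $r_l$. The sum $\Psi$ takes the cheaper option at every scale.

### 3.2 Values for standard classes

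Splitting the sum at the first $l$ with $\beta H_l\ge r_l$ gives the following orders, for $0<\beta h\le1$.

- For finite sets, $H_l=h=\log N$ and $\Psi\asymp\beta h\log(e/(\beta h))$.
- For parametric sets, $H_l=hl$ and $\Psi\asymp\beta h\log^2(e/(\beta h))$.
- For nonparametric sets, $H_l=h2^{\gamma l}$ with a fixed $\gamma>0$, and $\Psi\asymp(\beta h)^{1/(1+\gamma)}$.

As an example, let $\phi_s$ be a learned feature map into the unit ball of $\mathbb R^k$ that is stable only up to rotation, as is typical of spectral embeddings. That is, for neighboring samples some orthogonal matrix $O$ satisfies $\sup_x\|\phi_s(x)-O\phi_{s'}(x)\|_2\le\beta$. Take all linear predictors of norm at most one on top of $\phi_s$, with a $1$-Lipschitz loss in $[0,1]$. This family is $\beta$-stable and parametric with $h=\mathcal O(k)$, and it has $\mathfrak R_n\le1/\sqrt n$.

## 4 Main results

The first result shows that a price of order $\Psi$ is sufficient. The second shows that it is necessary.

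### 4.1 An additive upper bound

**Theorem 1.** *Let $(\mathcal F_s)$ be $\beta$-stable with entropy profile $(H_l)$. For every $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\operatorname{Gap}(S)\le2\mathfrak R_n+C\left(\Psi+\beta\log\frac2\delta+\sqrt{\frac{\log(2/\delta)}n}\right).
$$

*Proof.* We reduce the statement to Theorem 3 of Section 5. Let $S'$ be an independent copy of $S$. For a fixed $f$, Chebyshev's inequality gives $P_{S'}f\ge Pf-n^{-1/2}$ with probability at least $3/4$. Hence, for every $a$,
$$
\Pr\big(\operatorname{Gap}(S)>a+n^{-1/2}\big)\le2\Pr\Big(\sup_{f\in\mathcal F_S}(P_{S'}f-P_Sf)>a\Big).\tag{1}
$$

Draw $2n$ i.i.d. points $Z_i^{+},Z_i^{-}$ and condition on them. For $x\in\{\pm1\}^n$, put $s(x)=(Z_i^{x_i})_{i\le n}$. We may realize the two samples as $S=s(\xi)$ and $S'=s(-\xi)$. Let $V(x)$ be the closure of
$$
\Big\{\big(\tfrac12(f(Z_i^-)-f(Z_i^+))\big)_{i\le n}\ :\ f\in\mathcal F_{s(x)}\Big\}.
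$$
The supremum in (1) equals $2\max_{v\in V(\xi)}\langle\xi,v\rangle$, and $V$ satisfies the assumptions of Theorem 3.

Let $\xi'$ be an independent copy of $\xi$. Given $\xi'$, the variable $\max_{v\in V(\xi')}\langle\xi,v\rangle$ has mean at most $\mathfrak R_n$ and bounded differences $1/n$. By Fact 1, it exceeds $\mathfrak R_n+\sqrt{p/(2n)}$ with probability at most $e^{-p}$. Combining this with Theorem 3, the right side of (1) is at most $12e^{-p}$ for
$$
a=2\mathfrak R_n+\sqrt{2p/n}+2C(\Psi+\beta p).
$$
It remains to take $p=\log(12/\delta)$. ∎

### 4.2 A matching lower bound

**Theorem 2.** *Let $0<\beta\le1$. Let $(H_l)$ be nondecreasing, with $H_l\ge8\log(l+1)$ for $1\le l\le\log_2(2/\beta)$. For every $n\ge10^6/\Psi^2$, there are a distribution $P$ and a $\beta$-stable family with entropy profile $(H_l)$ such that*
$$
\Pr\big(\operatorname{Gap}(S)\ge\Psi/1536\big)\ge\tfrac12.
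$$
*Each set in the family has at most $e^{H_K}$ elements, where $K$ is the first $l\ge1$ with $\beta H_l\ge r_l$.*

The proof is given in Section 5.1. The size bound does not depend on $n$, so $\mathfrak R_n\to0$ in this construction and the Rademacher term cannot absorb $\Psi$. The other terms of Theorem 1 are needed already for fixed sets or for singletons (Dewasurendra, 2026).

For lists of size $N$, the growth condition holds once $N\ge(\log_2(4/\beta))^8$. Suppose that a list consisted of the outputs of $N$ stable algorithms. A union bound and the result of Nguyen-Cung and Nguyen (2026a) would then give a gap of $\mathcal O(\beta\log N)$ for large $n$. Theorems 1 and 2 show that the worst case over stable lists is larger by a factor of order $\log(e/(\beta\log N))$.

### 4.3 Intuition behind the analysis

We compare $\mathcal F_S$ with the set built from an independent sample, for which classical bounds apply. The comparison has two parts. In both, $\bar H$ is the sum of the entropies $H_l$ over the scales that are not ignored.

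First, the difference between the chosen hypothesis and a fixed function overfits by roughly $\beta\bar H$, plus its squared Euclidean norm divided by $n\beta$. We prove this by revealing the examples in stages and paying for one net index per stage.

Second, the chosen hypothesis is typically within Euclidean distance about $\beta\sqrt{n\bar H}$ of the independent set. At this distance the quadratic term is also of order $\beta\bar H$. The sample size cancels, which makes the price additive.

## 5 Analysis of stable sets

We work with a map $V$ from $\{\pm1\}^n$ to nonempty compact subsets of $[-\frac12,\frac12]^n$. We call it $\beta$-stable if, whenever $d(x,x')=1$, every point of $V(x)$ is within sup-norm distance $\beta$ of $V(x')$.

**Theorem 3** (Decoupling). *Let $V$ be $\beta$-stable, and suppose that every $V(x)$ has a level-$l$ net of size at most $e^{H_l}$ for every $l$, where $(H_l)$ is nondecreasing. Let $\xi,\xi'$ be independent and uniform on $\{\pm1\}^n$. For every $p\ge1$, with probability at least $1-5e^{-p}$,*
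$$
\max_{v\in V(\xi)}\langle\xi,v\rangle\le\max_{v\in V(\xi')}\langle\xi,v\rangle+C(\Psi+\beta p).
$$

We give the proof first and then state the two lemmas that it uses.

*Proof.* The claim is immediate if $\beta=0$ or $\beta>1/16$. Otherwise, let $L\ge0$ be the largest integer with $r_L\ge\beta\max\{16,H_L\}$, and put
$$
\bar H=\sum_{l=1}^LH_l,\qquad q=\bar H+p+r_L/\beta,\qquad\sigma=\beta\sqrt n.
$$
The first $L$ terms of $\Psi$ sum to $\beta\bar H$. By maximality of $L$, either $r_L<32\beta$ or the remaining terms sum to $r_L$. Thus $\beta q\le\Psi+33\beta p$, and it suffices to prove the claim with error $C\beta q$.

Every point of $V(\xi)$ is within sup-norm distance $n\beta$ of $V(\xi')$. This settles the case $n\beta\le r_L$, so from now on
$$
16\beta\le r_L<n\beta.\tag{2}
$$

Let $v=v(\xi)$ attain the maximum on the left side of the claim. Let $\eta$ be a third independent sign vector, and let $\mathcal G(\eta)$ be the set given by Lemma 2. It has at most $e^{\bar H}$ elements. For $g\in\mathcal G(\eta)$, let $\pi(g)$ be a point of $V(\xi')$ nearest to $g$ in $\|\cdot\|$.

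Conditionally on $\eta$, each $g\in\mathcal G(\eta)$ satisfies the following three inequalities with probability at least $1-4e^{-q}$:
$$
\begin{aligned}
\langle\xi,v-g\rangle&\le130\beta q+\|v-g\|^2/(n\beta),\\
\|g-\pi(g)\|&\le\operatorname{dist}(g,V(\xi))+\sigma\sqrt q,\\
\langle\xi,g-\pi(g)\rangle&\le\|g-\pi(g)\|\sqrt{2q/n}.
\end{aligned}
$$
The first is Lemma 1 with $t=q$. The second is Fact 1 applied to $\operatorname{dist}(g,V(\xi'))-\operatorname{dist}(g,V(\xi))$, which is a centered function of $2n$ signs with bounded differences $\beta$. The third is Fact 2, since $\pi(g)$ does not depend on $\xi$.

By a union bound, the three inequalities hold for all $g\in\mathcal G(\eta)$ with probability at least $1-4e^{-p}$. By Lemma 2, with probability at least $1-e^{-p}$ some $g\in\mathcal G(\eta)$ has $\|v-g\|\le111\sigma\sqrt q$. For this $g$ we have $\|g-\pi(g)\|\le112\sigma\sqrt q$, and therefore
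$$
\langle\xi,v\rangle\le\langle\xi,\pi(g)\rangle+\big(130+111^2+112\sqrt2\big)\beta q.
$$
Since $\pi(g)\in V(\xi')$, the theorem follows. ∎

**Lemmas used in the proof of Theorem 3.** Both lemmas use the notation above and assume (2). Their proofs are in the supplementary material. The first controls overfitting relative to a fixed vector.

**Lemma 1.** *Fix $g\in[-\frac12,\frac12]^n$ and $t>0$. With probability at least $1-2e^{-t}$, every $v\in V(\xi)$ satisfies*
$$
\langle\xi,v-g\rangle\le2r_L+64\beta(\bar H+t)+\frac{\|v-g\|^2}{n\beta}.
$$

The second provides a small collection of vectors, independent of $\xi$, that contains a suitable choice of $g$.

**Lemma 2.** *There are sets $\mathcal G(x)\subseteq[-\frac12,\frac12]^n$ of size at most $e^{\bar H}$ with the following property. Fix any selection $v(x)\in V(x)$, and let $\xi,\eta$ be independent and uniform. With probability at least $1-e^{-q}$,*
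$$
\operatorname{dist}\big(v(\xi),\mathcal G(\eta)\big)\le111\,\sigma\sqrt q.
$$

### 5.1 The lower bound

Let $P$ be uniform on $\mathcal Z=\{1,\dots,2n\}$. At each scale we use a random sign function that is slightly biased on the training points. The next lemma couples these functions so that nearby samples produce few distinct ones. The coupling is the exponential race, a standard form of correlated sampling (see Li and El Gamal, 2018). Its use here is related to the representation of private algorithms by small random lists (Beimel et al., 2013).

**Lemma 3.** *Let $0<\alpha\le1/2$. There is a random map $\chi:\mathcal Z^n\to\{\pm1\}^{\mathcal Z}$ such that, for every sample $s$:*

1. *the coordinates of $\chi(s)$ are independent, with mean $-\alpha$ at points that occur in $s$ and mean $0$ elsewhere;*
2. *for every $D\ge0$, we have $\mathbb E\,|\{\chi(s'):d(s,s')\le D\}|\le e^{6\alpha D}$.*

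*Proof of Theorem 2.* Since $H_1>1$, we have $K\le\log_2(2/\beta)$. Put
$$
h_l=\min\{H_l,r_l/\beta\},\qquad\alpha_l=\frac{\beta h_l}{96\,r_l}\le\frac1{96}.
$$
The terms of $\Psi$ with $l>K$ sum to $r_K=\beta h_K$, so $\Psi\le2\beta\sum_{l\le K}h_l$. Draw independent maps $\chi_1,\dots,\chi_K$ from Lemma 3, with parameters $\alpha_1,\dots,\alpha_K$.

*Good samples.* Write $\chi_{1:k}(s)=(\chi_1(s),\dots,\chi_k(s))$, and define
$$
A_k(s)=\big|\{\chi_{1:k}(s'):d(s,s')\le4r_k/\beta\}\big|.
$$
By independence and Lemma 3,
$$
\mathbb EA_k(s)\le\exp\Big(\frac14\sum_{l\le k}\frac{r_k}{r_l}h_l\Big)\le e^{H_k/2}.
$$
Call $s$ *good* if $A_k(s)\le4k(k+1)e^{H_k/2}$ for all $k\le K$. By Markov's inequality, each $s$ is good with probability at least $3/4$.

*The family.* Let $c=(c_1,\dots,c_K)$ range over all sequences of sign functions on $\mathcal Z$. For $1\le k\le K$, set
$$
D_s(c_{1:k})=\min\{d(s,s'):s'\text{ is good and }\chi_{1:k}(s')=c_{1:k}\},
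$$
where $\min\varnothing=\infty$. For $k=0$, set $D_s(c_{1:0})=0$. This quantity is nondecreasing in $k$. For $u\in(r_K,1]$, let $l(u)$ be the index with $u\in(r_{l(u)},r_{l(u)-1}]$. Define
$$
t(s,c)=\min_{0\le k\le K}\max\{r_k,\beta D_s(c_{1:k})\},\qquad f_{s,c}=\frac12+\frac12\int_{t(s,c)}^1c_{l(u)}\,du.
$$
Let $\mathcal F_s$ be the set of all $f_{s,c}$. These functions take values in $[0,1]$. Replacing one example changes $t(s,c)$ by at most $\beta$, so the family is $\beta$-stable.

*The entropy.* Fix any sample $s$, good or not. Call a prefix $c_{1:j}$ with $j\ge1$ *active* if $\beta D_s(c_{1:j})<2r_j$. Each active prefix of length $j$ comes from a good sample within distance $2r_j/\beta$ of $s$. All these samples are within distance $4r_j/\beta$ of any one of them. Hence there are at most $4j(j+1)e^{H_j/2}$ active prefixes of length $j$.

Attach to each active prefix $c_{1:j}$ the function given by the formula for $f_{s,c}$, with lower integration limit $\max\{r_j,\beta D_s(c_{1:j})\}$. Fix $k\le K$ and a sequence $c$, and write $t=t(s,c)$. There are three cases.

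- If $t=1$, then $f_{s,c}$ is the constant $\frac12$.
- Suppose $r_j\le t<r_{j-1}$ for some $1\le j\le k$. The minimum defining $t$ is then attained at an index at least $j$. Monotonicity of $D_s$ gives $t=\max\{r_j,\beta D_s(c_{1:j})\}$. So $c_{1:j}$ is active, and $f_{s,c}$ is its attached function.
- If $t<r_k$, the same reasoning gives $\beta D_s(c_{1:k})<r_k$. So $c_{1:k}$ is active, and $f_{s,c}$ is within $r_k/2$ of its attached function.

Consequently, $\mathcal F_s$ has a level-$k$ net of size at most
$$
1+\sum_{j\le k}4j(j+1)e^{H_j/2}\le(k+1)^4e^{H_k/2}\le e^{H_k}.
$$
For $k=K$ the third case cannot occur, so $|\mathcal F_s|\le e^{H_K}$. This also verifies the entropy profile at all levels above $K$.

*The gap.* Let $f=\frac12+\frac12\sum_{l\le K}r_l\chi_l(S)$ and $X=Pf-P_Sf$. If $S$ is good, then $t(S,\chi_{1:K}(S))=r_K$, and so $f\in\mathcal F_S$. The sample occupies at most half of $\mathcal Z$, which gives
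$$
\mathbb E[X\mid S]\ge\frac14\sum_{l\le K}r_l\alpha_l\ge\frac\Psi{768}.
$$
All the signs are independent given $S$, so
$$
\mathbb E\operatorname{Var}(X\mid S)\le\frac14\sum_{l\le K}r_l^2\ \mathbb E\sum_{z\in\mathcal Z}\big(P(z)-P_S(z)\big)^2\le\frac1{12n}.
$$
By Chebyshev's inequality and the assumption on $n$, we have $X\ge\Psi/1536$ with probability at least $3/4$.

Thus, with probability at least $1/2$ over $S$ and the maps $\chi_l$, the sample is good and $\operatorname{Gap}(S)\ge\Psi/1536$. Some realization of the maps achieves at least this probability over $S$ alone. Stability and the entropy bounds hold for every realization. ∎

## 6 Discussion

We have determined, within constants, the worst-case cost of choosing a hypothesis from a stable set built on the same data. The cost is additive, and it is a sum of entropies over scales. It is nearly linear in $\beta$ for finite and parametric sets. The earlier exponent $1/3$ is optimal for sets whose entropy at radius $r$ is of order $r^{-2}$.

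Theorem 2 does not cover lists shorter than a power of $\log(1/\beta)$. We expect the additional logarithm to disappear for lists of constant size.

Our complexity measures are uniform over samples, and the entropy is taken in the empirical sup-norm. It would be useful to have a bound that involves only the realized set $\mathcal F_S$, and to know whether Euclidean entropy suffices.

## 7 Supplementary material

### 7.1 Standard inequalities

**Fact 1** (McDiarmid, 1989). *Let $F$ be a function of $m$ independent variables that changes by at most $b$ when one variable changes. For $t>0$, each of the events $F-\mathbb EF\ge t$ and $F-\mathbb EF\le-t$ has probability at most $\exp(-2t^2/(mb^2))$.*

**Fact 2** (Hoeffding, 1963). *For fixed $a\in\mathbb R^n$ and $t>0$, we have $\Pr\big(\langle\xi,a\rangle>\|a\|\sqrt{2t/n}\big)\le e^{-t}$.*

### 7.2 Proof of Lemma 1

Let $l_0$ be the smallest nonnegative integer with $r_{l_0}\le n\beta$. By (2), $l_0\le L$. Put
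$$
M=r_{l_0},\qquad\lambda=\frac1{64n\beta},\qquad U(x)=\{\operatorname{clip}_M(v-g):v\in V(x)\}.
$$
Then $\lambda M\le1/64$. Clipping is a sup-norm contraction, so $U$ is $\beta$-stable and inherits the entropy bounds of $V$. For every $x$ and $l$, fix an ordered level-$l$ net of $U(x)$ of length $\lfloor e^{H_l}\rfloor$, allowing repetitions.

The main step is a bound on an expected product. Nguyen-Cung and Nguyen (2026a) bound such a product for a single stable vector, by representing it with uniform thresholds and counting fixed points. We use the same representation, written as a volume. Our selection $u(x)$ need not be stable, so we bound the volume by an encoding argument. Clipping and geometric range reduction were used for stable algorithms by Feldman and Vondrák (2019).

**Lemma 4.** *For every selection $u(x)\in U(x)$,*
$$
\mathbb E\prod_{i=1}^n\big(1+\lambda\xi_iu_i(\xi)\big)\le2\exp(\bar H+2\lambda nr_L).
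$$

*Proof.* Define the disjoint boxes
$$
B(x)=\{y\in\mathbb R^n:\operatorname{sign}(y)=x,\ \|y-\lambda u(x)\|_\infty\le1\}.
$$
Side $i$ of $B(x)$ has length $1+\lambda x_iu_i(x)$. The expectation in the lemma is therefore $2^{-n}\sum_x\operatorname{vol}B(x)$.

*Regular points.* For $y\in B(x)$ and $l_0\le l\le L$, let
$$
b_l(y)=\big|\{i:|y_i-\lambda u_i(x)|>1-8\lambda r_l\}\big|.
$$
Call $y$ *regular* if $b_l(y)\le r_l/(2\beta)$ for all these $l$.

Let $y$ be uniform in $B(x)$. Its coordinates are independent. Coordinate $i$ is counted in $b_l(y)$ exactly when it lies in an interval of length $8\lambda r_l$ at the outer end of side $i$. This has probability at most $16\lambda r_l$. The mean and variance of $b_l(y)$ are thus at most $r_l/(4\beta)$. By Chebyshev's inequality and (2), the probability that $y$ is not regular is at most
$$
\sum_{l=l_0}^L\frac{4\beta}{r_l}\le\frac{8\beta}{r_L}\le\frac12.
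$$
So the regular points make up at least half the volume of each box.

*Encoding a regular point.* Fix a regular $y\in B(x)$ and write $u=u(x)$. We construct vectors $u^{l_0},\dots,u^L$ with
$$
\|u^l-u\|_\infty\le2r_l,\tag{3}
$$
starting from $u^{l_0}=0$. Given $u^l$, put
$$
\rho_l=1-6\lambda r_l,\qquad I_i^l=[\lambda u_i^l-\rho_l,\ \lambda u_i^l+\rho_l],\qquad J_l=\{i:y_i\notin I_i^l\}.
$$
We think of $J_l$ as the set of coordinates that are still hidden. By (3), each $i\in J_l$ is counted in $b_l(y)$. Hence $\beta|J_l|\le r_{l+1}$.

For $l<L$, let $x^l$ be $x$ with the coordinates in $J_l$ replaced by $+1$. By stability, $U(x^l)$ contains a point within $r_{l+1}$ of $u$. Its level-$(l+1)$ net therefore contains a point within $2r_{l+1}$ of $u$. Let $u^{l+1}$ be the first such point, and record its index $j_{l+1}$. This maintains (3).

The intervals are nested, $I_i^l\subseteq I_i^{l+1}$, because
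$$
\lambda\|u^{l+1}-u^l\|_\infty\le3\lambda r_l=\rho_{l+1}-\rho_l.
$$
We complete the sequence at both ends. Let $I_i^{l_0-1}=\varnothing$ and $\rho_{l_0-1}=0$. Let $I_i^{L+1}$ be the closed interval with center $\lambda u_i^L$ and half-length $\rho_{L+1}=1+2\lambda r_L$. It contains $I_i^L$, and by (3) it contains $y_i$.

Let $\tau_i\in\{l_0,\dots,L+1\}$ be the first $l$ with $y_i\in I_i^l$. By nesting, $J_l=\{i:\tau_i>l\}$. The *code* of $y$ consists of the indices $j=(j_{l_0+1},\dots,j_L)$ and the times $\tau=(\tau_1,\dots,\tau_n)$.

*Counting volume.* Fix a code $(j,\tau)$. It determines every $J_l$. For $l_0<l\le L$, the vector $u^l$ is then determined by $x^{l-1}$, and hence by the coordinates $y_k$ with $\tau_k<l$.

Every regular point with this code satisfies $y_i\in I_i^{\tau_i}\setminus I_i^{\tau_i-1}$ for all $i$. This set depends only on the coordinates $y_k$ with $\tau_k<\tau_i$. Its length is $2(\rho_{\tau_i}-\rho_{\tau_i-1})$ when the two intervals are nested. Values of the earlier coordinates for which they are not nested give no regular point with this code.

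Integrate the coordinates in decreasing order of $\tau_i$. This shows that the regular points with this code have total volume at most
$$
\prod_{i=1}^n2(\rho_{\tau_i}-\rho_{\tau_i-1}).
$$
The sum of this product over all $\tau$ telescopes to $(2\rho_{L+1})^n$. There are at most $e^{\bar H}$ choices of $j$. Hence
$$
\frac12\sum_x\operatorname{vol}B(x)\le e^{\bar H}\,2^n(1+2\lambda r_L)^n,
$$
which proves the lemma. ∎

*Proof of Lemma 1.* Apply Lemma 4 to a selection that maximizes the product. We use Markov's inequality and the bound $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. With probability at least $1-2e^{-t}$, every $u\in U(\xi)$ satisfies
$$
\lambda n\langle\xi,u\rangle-\lambda^2n\|u\|^2\le\bar H+2\lambda nr_L+t.
$$
For $u=\operatorname{clip}_M(v-g)$, this gives
$$
\langle\xi,u\rangle\le2r_L+64\beta(\bar H+t)+\frac{\|v-g\|^2}{64n\beta}.
$$
If $l_0=0$, then $u=v-g$ and we are done. Otherwise $M>n\beta/2$. The inequality $|a|-M\le a^2/(4M)$ then gives $\langle\xi,v-g-u\rangle\le\|v-g\|^2/(2n\beta)$. Adding the two bounds completes the proof. ∎

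### 7.3 Proof of Lemma 2

Write $v=v(\xi)$ and $\kappa_l=r_l^2/\sigma^2$. For a set $T$ of coordinates, let $\operatorname{dist}_T$ be the sup-norm distance restricted to $T$. We first show that $v$ is close to the independent set $V(\eta)$ on any small, fixed set of coordinates.

**Lemma 5.** *Let $l\ge1$ and $1\le|T|\le k$, and suppose that $H_l+4k\le\kappa_l/2$. Then*
$$
\Pr\big(\operatorname{dist}_T(v,V(\eta))>2r_l\big)\le5e^{-\kappa_l/2}.
$$

*Proof.* For $y\in[-\frac12,\frac12]^T$, put $D_x(y)=\operatorname{dist}_T(y,V(x))$ and $\bar D(y)=\mathbb ED_\xi(y)\in[0,1]$. As a function of $x$, $D_x(y)$ has bounded differences $\beta$.

For $0\le j<l$, let $Y_j$ be a maximal subset of $\{y:r_{j+1}<\bar D(y)\le r_j\}$ with pairwise sup-norm distances greater than $r_j/8$. By Markov's inequality, each $y\in Y_j$ has $D_\xi(y)\le2r_j$ with probability at least $1/2$. Hence, for some $x$, at least half of $Y_j$ lies within $3r_j$ of the level-$j$ net of $V(x)$. For $j=0$ we use the net $\{0\}$.

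A cube of side $6r_j$ is covered by at most $48^k$ cubes of side $r_j/8$. Each of these contains at most one point of $Y_j$. It follows that
$$
|Y_j|\le2e^{H_j}48^k\le2e^{\kappa_l/2}.
$$

Suppose that $\bar D(v)>r_l$. Then $v$ is within $r_j/8$ of some $y\in Y_j$, for some $j<l$. Since $v\in V(\xi)$, this $y$ has $D_\xi(y)\le r_j/8$, while $\bar D(y)>r_j/2$. By Fact 1, such a deviation has probability at most $e^{-\kappa_j/4}$ for each fixed $y$. Since $\kappa_j=4^{l-j}\kappa_l$,
$$
\Pr\big(\bar D(v)>r_l\big)\le2e^{\kappa_l/2}\sum_{j<l}e^{-\kappa_j/4}\le4e^{-\kappa_l/2}.
$$
Conditionally on $\xi$, Fact 1 also gives $D_\eta(v)\le\bar D(v)+r_l$, except with probability $e^{-2\kappa_l}$. The lemma follows by adding the two failure probabilities. ∎

*Proof of Lemma 2.* Let $m$ be the number of levels $l\ge1$ with $\kappa_l\ge20q$. Then $r_m^2<80\sigma^2q$. By (2), we have $\sigma^2q\ge n\beta r_L>r_L^2$, so $m\le L$.

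For $1\le l\le m$, put $k_l=\lceil\kappa_l/20\rceil$. We have $k_l\le\kappa_l/10$ and $H_l\le q\le\kappa_l/20$, so Lemma 5 applies with $k=k_l$.

*The set $\mathcal G(\eta)$.* For each $l=1,\dots,m$, choose a point $y^l$ in the level-$l$ net of $V(\eta)$. Define
$$
g^0=y^0=0,\qquad g^l=g^{l-1}+\operatorname{clip}_{9r_l}(y^l-g^{l-1}),\qquad g=\operatorname{clip}_{1/2}(g^m).
$$
Let $\mathcal G(\eta)$ consist of all vectors $g$ obtained in this way. It has at most $e^{\bar H}$ elements.

*Choosing the net points.* Let $T_l$ consist of $k_l$ coordinates drawn independently and uniformly, and put
$$
\varepsilon_l=\Pr\big(\operatorname{dist}_{T_l}(v,V(\eta))>2r_l\ \big|\ \xi,\eta\big).
$$
By Lemma 5, $\mathbb E\sum_{l\le m}\varepsilon_l\le10e^{-10q}$. So $\sum_{l\le m}\varepsilon_l\le1/2$ with probability at least $1-e^{-q}$. We work on this event.

Choose $y^l$ to minimize the fraction $\theta_l$ of coordinates with $|v_i-y_i^l|>3r_l$. Call these coordinates *exceptional at level $l$*. If $\operatorname{dist}_{T_l}(v,V(\eta))\le2r_l$, then some net point is within $3r_l$ of $v$ on all of $T_l$. A union bound over the net gives
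$$
1-\varepsilon_l\le e^{H_l}(1-\theta_l)^{k_l}.
$$
Hence $k_l\theta_l\le H_l+2\varepsilon_l$. Since $r_l^2\le20\sigma^2k_l$,
$$
\sum_{l=1}^mr_l^2\theta_l\le20\sigma^2(\bar H+1)\le20\sigma^2q.\tag{4}
$$

*The approximation error.* If a coordinate $i$ is not exceptional at levels $l-1$ and $l$, then $|y_i^l-y_i^{l-1}|\le9r_l$. No coordinate is exceptional at level $0$. By induction, $g_i^l=y_i^l$ at all levels before the first one at which $i$ is exceptional.

If $i$ is never exceptional, then $|g_i^m-v_i|\le3r_m$. If it is first exceptional at level $l$, then
$$
|g_i^m-v_i|\le3r_{l-1}+\sum_{j\ge l}9r_j=24r_l.
$$
The final clipping can only reduce these errors. By (4),
$$
\|v-g\|^2\le9r_m^2+576\sum_{l=1}^mr_l^2\theta_l\le(720+11520)\,\sigma^2q\le111^2\sigma^2q.
$$
This proves the lemma. ∎

### 7.4 Proof of Lemma 3

Let $\mu_s$ be the product distribution on $\{\pm1\}^{\mathcal Z}$ described in part 1. Replacing one example adds at most one point to the support of the sample and removes at most one. It therefore changes each probability $\mu_s(c)$ by a factor of at most $(1+\alpha)/(1-\alpha)\le e^{3\alpha}$.

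Draw independent standard exponential variables $E_c$, one for each $c\in\{\pm1\}^{\mathcal Z}$, and set
$$
\chi(s)=\operatorname*{arg\,min}_c\frac{E_c}{\mu_s(c)}.
$$
Almost surely, all these minimizers are unique. For a fixed $s$, the variables $E_c/\mu_s(c)$ are independent exponentials with rates $\mu_s(c)$. So $\chi(s)$ has law $\mu_s$, which proves part 1. The minimum value $\zeta$ is a standard exponential.

Let $d(s,s')\le D$ and $c=\chi(s')$. Applying the bound on probability ratios twice gives
$$
\frac{E_c}{\mu_s(c)}\le e^{3\alpha D}\frac{E_c}{\mu_{s'}(c)}\le e^{3\alpha D}\frac{E_{\chi(s)}}{\mu_{s'}(\chi(s))}\le e^{6\alpha D}\zeta.
$$
Condition on $\chi(s)$ and $\zeta$. For each $c\ne\chi(s)$, the excess $E_c/\mu_s(c)-\zeta$ is exponential with rate $\mu_s(c)$. It is at most $(e^{6\alpha D}-1)\zeta$ with probability at most $\mu_s(c)(e^{6\alpha D}-1)\zeta$. Summing over $c$ and counting $\chi(s)$ itself, we obtain
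$$
\mathbb E\,|\{\chi(s'):d(s,s')\le D\}|\le1+(e^{6\alpha D}-1)\,\mathbb E\zeta=e^{6\alpha D}.
$$
This proves part 2. ∎
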